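# Dynamic Multi-Player Bandits: Optimal Regret with Almost No Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic $K$-armed bandits shared by anonymous players who enter and leave at arbitrary times, have no global clock, and can sense an arm instead of playing it. For $x$ players in $T$ rounds, the trekking algorithm of Hanawal and Darak bounds both regret and collisions by $O(\sqrt{xT})$, given $T$, $x$ and a lower bound on the reward gaps. We give an algorithm that needs none of these inputs and whose collision bound does not grow with $T$. For any $\epsilon\in(0,1]$ it has at most $\epsilon x$ expected collisions and regret $O(\sqrt{KxT}+K^5x+K^3x/\epsilon)$. The leading term is minimax optimal in $K$, $x$ and $T$. For fixed $K$ we prove that the whole trade-off between regret and collisions is optimal. Without sensing, we prove that regret $O(\sqrt{xT})$ forces $\Omega(\sqrt{xT})$ collisions once $T/x$ is large.

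## I. Introduction

In a multi-player bandit, several players draw rewards from one set of arms without a controller or a side channel. Players who play the same arm in the same round collide and earn nothing. The model describes ad hoc radio networks, in which arms are channels and devices come and go without notice.

Two costs matter in such a network. Regret measures lost throughput. Collisions measure transmissions that use energy and destroy another user's packet.

Hanawal and Darak [1] bounded both costs for players who can sense whether an arm is in use. Their algorithm, Dynamic Trekking with Sensing (DTS), has regret and collisions $O(\sqrt{xT})$ with high probability [1, Thm. 4]. It is tuned using the horizon $T$, the turnover $x$ and a lower bound on the gaps between the means. They left open whether knowledge of $T$ can be removed.

We show that in this model the two costs can have very different orders. Our results are as follows.

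- We propose the Claim, Probe and Meet (CPM) algorithm, whose only inputs are $K$ and a collision budget $\epsilon$. It has at most $\epsilon x$ expected collisions over any horizon. With $\epsilon=\delta/x$, no collision occurs with probability at least $1-\delta$.
- CPM has regret $O(\sqrt{KxT})$ plus a term independent of $T$, with no assumption on the gaps. We prove a matching lower bound.
- For fixed $K$, the best regret achievable with $\epsilon x$ collisions is $\Theta(\min\{T,\sqrt{xT}+x/\epsilon\})$.
- Without sensing, the worst-case regret $\bar R$ and collisions $\bar C$ satisfy $\bar R(\bar C+x)=\Omega(xT)$.

### A. Related Work

Changing populations were studied by Avner and Mannor [2] and by Rosenski, Shamir and Szlak [3]. The latter obtain regret $\tilde O(\sqrt{xT})$ using a global clock and a known gap. Boursier and Perchet [4] obtain logarithmic regret when players enter at different times but never leave.

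Apart from [1], the closest work is by Fan, Zhao, Li and Wang [5]. They allow arbitrary entries and exits and use neither a clock nor sensing. Given $T$ and a bound $m\le K/2$ on the number of simultaneous players, their regret has main terms $m^{3/2}x\sqrt{T\log T}$ and $mKx\log T/\Delta^2$, where $\Delta$ is the smallest relevant gap. Their players detect departures by repeatedly playing occupied arms. Theorem 2(d) shows that many collisions are unavoidable in that model. See [6] for a survey of other models.

For a fixed population with shared randomness, Bubeck, Budzinski and Sellke [7] obtain regret $\tilde O(\sqrt T)$ and, with high probability, no collisions. The balance between delay and collisions has also been studied in contention resolution [8], [9], where there are no rewards to learn.

CPM borrows several ideas. Encoding messages in plays comes from [4], and entrusting decisions to a leader from [10]. Those papers signal through collisions, whereas CPM signals to players who sense. Occasional checks for vacated arms appear in [1] and [5]. We also use carrier sensing with random access [11], leases [12], and an index in the spirit of MOSS [13]. Our contributions are a joining protocol in which only a newcomer's claim can collide, and a schedule that adapts to unknown turnover by charging restarts to a randomly chosen leader.

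**Organization of the paper:** Section II defines the model. Section III presents CPM and its guarantee, and Section IV gives the lower bounds. Section V concludes. Proofs are in the Appendix.

## II. Problem Setup

There are $K\ge2$ arms. Arm $k$ gives independent, identically distributed rewards in $[0,1]$ with unknown mean $\mu_k$. Each player is present during an interval of rounds. This *schedule* is fixed in advance and is unknown to the players. As in [1], the number $N_t$ of players in round $t$ is at most $K$. Let $x$ be the number of players present at some time in rounds $1,\dots,T$, including the initial ones.

All players run the same algorithm with private randomness. They share the arm labels and the round boundaries, but have no identifiers and do not know the current round number. In each round a player does nothing or takes one of two actions.

- She *plays* an arm. She learns whether she collided, and receives and observes a reward if she did not.
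- She *senses* an arm. She receives no reward and disturbs nobody. She learns whether the arm is *busy* (played by someone in this round) or *idle*.

Let $\mathrm{OPT}(m)$ be the sum of the $m$ largest means, and let $P_t$ be the set of arms played by exactly one player in round $t$. Let $\hat C$ count the pairs (player, round) in which the player collides. The regret and the expected number of collisions are

$$R=\mathbb E\sum_{t=1}^T\Big(\mathrm{OPT}(N_t)-\sum_{k\in P_t}\mu_k\Big),\qquad C=\mathbb E\,\hat C .$$

Rounds spent on sensing or signalling are charged to $R$.

## III. Claim, Probe and Meet Algorithm

### A. CPM Algorithm

Coordinated players are the *members* of a *team*. The team alternates between *stages*, in which members play distinct arms, and *meetings*, in which they exchange messages.

A newcomer starts as an *outsider* and *claims* a free arm at a random time. If there is no team, she founds one. Otherwise she becomes a *guest* and signals on that arm until a meeting admits her. The team's leader probes random arms to discover guests and departures.

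Set

$$D=40K,\quad B=D+7K^2,\quad A=B+24K+4,\quad \ell_0=4K^4,\quad p=\epsilon/K^2 .$$

A *double* is a pair of consecutive busy rounds on one arm, dated by its second round. A player *hears* it if she senses the arm in both rounds. Doubles will occur only during stages.

**Subroutine: Outsider.** In each round in which she is not making an attempt or a claim, an outsider tosses a coin. With probability $p$ she starts an *attempt* in that round, and otherwise she does nothing. An attempt lasts exactly $A$ rounds.

1. Scan the arms, sensing each for six consecutive rounds.
2. Sense arm 1 for $B+12K$ rounds.
3. Scan the arms again.
4. Choose a target as follows, and sense it for four rounds.
   - If nothing was busy in steps 1–3, the target is arm 1 (a *founding* attempt).
   - If step 3 found a double and also an arm idle in all its six rounds, the target is the first such idle arm (a *guest* attempt).
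   - Otherwise there is no target, and she waits four rounds.

If the target was idle throughout step 4, she claims it by playing it in the next round. If she makes no claim, or her claim collides, she remains an outsider. Otherwise she becomes a founder or a guest, according to the type of attempt. A founder is the leader and only member of a new team. Its first stage uses arm 1 and begins with her claim.

**Subroutine: Guest.**

1. Play the claimed arm every third round, starting with the claim. Use each intervening pair of rounds to sense one arm. Go through the arms cyclically, spending five consecutive pairs on each.
2. Let $h$ be the date of the last double heard, including those heard in the attempt. If round $h+D$ ends without a newer one, release the arm.
3. After releasing, *wait*: sense arm 1 for $B$ rounds. On hearing a complete call (defined below), become a member. If none is heard, become an outsider again.

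**Subroutine: Stage.** A stage has an ordered roster, a leader, an integer $\ell$, and a set $S$ with one arm per roster position. The $i$th player on the roster gets the $i$th arm of $S$. Five rounds form a *block*, and $\ell$ blocks form a *frame*. Members play their own arms in every round, with two exceptions.

- *Probe.* In each block except the last of a frame, with probability $n/\ell$, the leader draws a uniform arm $k$. (The number $n$ is defined below.) Unless $k$ is her own arm, she senses it in rounds 3–5. She *marks* $k$ if $k\in S$ and it is idle in one of these rounds, or if $k\notin S$ and it is busy in one of them. An arm is marked at most once per stage.
- *Poll.* In the last two rounds of a frame, the other members sense the leader's arm. The leader plays in both rounds to continue the stage, and in neither to end it. The stage continues exactly when there is a double.

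Each member takes one sample per block. It is a Bernoulli bit whose success probability is her reward in the block's first round.

**Subroutine: Meeting.** Suppose a stage of $\lambda$ blocks ends in round $e$. Its members first take two steps.

1. *Hold.* Each plays her arm in rounds $e+1,e+4,\dots$, up to round $e+D$.
2. *Call.* The member with arm $k$ plays arm 1 in rounds $u$, $u+2$ and $u+4+k$, where $u=e+D+5Kk$.

Write 1 for busy and 0 for idle. A *complete call* is a pattern $101\,0^{k+1}\,1$ with $k\in[K]$. From it a waiting player computes $k$, $u$ and $e$. The *slot* of a member, old or new, is the label of the arm she last held.

From round $e+B+1$, all members take part in two *exchanges* on arm 1. An exchange consists of cycles of $6K$ rounds. Slot $k$ owns rounds $6k-5$ and $6k-2$ of each cycle, and its member senses arm 1 in all other rounds. She sends one message bit per cycle, as 10 or 01. Once her message is finished she sends 11 in every cycle. The exchange ends with the first cycle in which no slot shows 10 or 01. The messages of the slots showing 11 in that cycle are *accepted*.

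3. *First exchange.* Each member of the finished stage reports the sum of her samples, using exactly $\lceil\log_2(\lambda+1)\rceil$ bits. Former guests send the empty message. The accepted slots, in increasing order, form the new roster.
4. *Second exchange.* Each member proposes a uniformly random position in the new roster, using exactly $\lceil\log_2K\rceil$ bits. Unless she resigns, the leader appends the next $\ell$ and $S$. If such an extended message is accepted, she remains leader. Otherwise the first accepted proposal names a new leader, and the next stage uses $\ell_0$ and the lowest-numbered arms.

The next stage starts immediately afterwards.

**Subroutine: Leader.** A leader's *reign* runs from her first stage to the end of the meeting that replaces her, or until the team has no members. Let $n$ be the size of its first roster.

1. Her *tally* is the number of marks made plus the number of guests added to the roster during the reign. She resigns at the first meeting at which the tally is at least $n$.
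2. The reign is divided into *phases* with $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. A phase has $F=\lceil K\ell/n\rceil$ frames and starts with an empty table of samples.
3. Let $s_k$ and $\hat\mu_k$ be the number and mean of the samples of arm $k$ in accepted reports from the current phase. The index of arm $k$ is $U_k=1$ if $s_k=0$, and otherwise
$$U_k=\hat\mu_k+b(s_k),\qquad b(s)=\ell^{1/2}s^{-3/4}.$$
The set $S$ consists of the arms with the largest indices, with ties going to lower labels.
4. She ends a stage at the first poll at which an arm has been marked, or the phase has completed its $F$ frames, or the stage has reached $\max\{\ell,\min_{k\in S}s_k\}$ blocks.

### B. Analysis of CPM Algorithm

**Theorem 1.** *There is an absolute constant $c_1$ such that, for all $K\ge2$, $\epsilon\in(0,1]$, reward distributions, schedules and horizons $T$, CPM satisfies*

$$C\le\epsilon x\qquad\text{and}\qquad R\le c_1\Big(\sqrt{KxT}+K^5x+\frac{K^3x}{\epsilon}\Big).$$

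*In particular, the probability that any collision occurs is at most $\epsilon x$.*

The proof has three parts. First, whatever the departure times, a collision requires two attempts that start in the same round. Second, learning, probing, polling, meetings and undetected changes each cost $O(K\ell)$ per phase. Up to lower-order terms, a reign of $\tau$ rounds therefore costs $O(\sqrt{Kn\tau})$. Third, ending a reign takes $\Omega(n)$ changes of population on average, because the schedule cannot single out a random leader. The values of $n$ thus sum to $O(x)$ in expectation.

### C. Performance Comparison with the DTS Algorithm

The proof of [1, Thm. 4] gives the leading terms below. The parameter $x$ in [1] excludes the initial players, so ours exceeds it by at most $K$.

| | Inputs besides $K$ | Regret | Collisions |
|---|---|---|---|
| DTS (with probability $1-\delta$) | $T$, $x$, gap, $\delta$ | $K^2\sqrt{xT}$ | $K^2\sqrt{xT}$ |
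| CPM (in expectation) | $\epsilon$ | $\sqrt{KxT}$ | $\epsilon x$ |

**Regret comparison:** With $\epsilon=1$, CPM has no parameter to tune. Its regret is $O(\sqrt{KxT})$ once $T\ge K^9x$. For short horizons the additive term $K^5x$ can make its regret bound weaker than that of DTS.

**Collision comparison:** Given $x$ and $\delta$, as DTS is, CPM can use $\epsilon=\delta/x$. It then has no collisions with probability at least $1-\delta$. The extra regret is $O(K^3x^2/\delta)$, which is independent of $T$.

## IV. Lower Bounds

The following bounds hold even if the algorithm knows $T$ and $x$.

**Theorem 2.** *There is an absolute constant $c_2>0$ such that the following hold for every algorithm, all $K\ge2$ and all $2\le x\le T$.*

*(a) If $T\ge Kx$, some instance with $x$ players has $R\ge c_2\sqrt{KxT}$.*

*Now fix reward distributions with $\mu_1=1$, $\mu_2=1/2$ and $\mu_k\le1/2$ for $k>2$, which the players may know. Let $\bar R$ and $\bar C$ be the largest values of $R$ and $C$ over schedules with at most $x$ players.*

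*(b) $\bar R\ge c_2\sqrt{xT}$.*

*(c) If $\bar C\le\epsilon x$, then $\bar R\ge c_2\min\{T,\ x/(K\epsilon)\}$.*

*(d) If the algorithm never senses, then $\bar R\,(\bar C+x)\ge c_2\,xT$.*

Combining Theorem 1, the trivial bound $R\le KT$, and parts (b) and (c) gives the optimal trade-off.

**Corollary 1.** *Fix $K\ge2$. For $2\le x\le T$ and $\epsilon\in(0,1]$, consider instances with at most $x$ players. Among algorithms that guarantee $C\le\epsilon x$ on them, the least worst-case regret is*

$$\Theta\big(\min\{T,\ \sqrt{xT}+x/\epsilon\}\big).$$

Thus, for fixed $K$ and large $T/x$, the fewest expected collisions compatible with regret $O(\sqrt{xT})$ is $\Theta(x^{3/2}/\sqrt T)$ with sensing. Without sensing it is $\Omega(\sqrt{xT})$.

## V. Conclusions and Future Directions

Sensing allows a changing population to attain minimax regret with an arbitrarily small expected number of collisions per player. The players need not know the horizon, the turnover or the gaps.

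The powers of $K$ in the additive terms remain open. In particular, the coefficient of $x/\epsilon$ is only shown to lie between orders $1/K$ and $K^3$. The analysis also relies on error-free sensing and on a schedule fixed in advance, and it would be useful to relax both assumptions.

## Appendix

### Proof of Theorem 1

All constants in $O(\cdot)$ are absolute. Since CPM does not use $T$, we may assume that everyone has left after round $T$.

A team is *alive* from its founder's claim until its last member leaves. Its last stage or meeting is cut off at that time. A guest *holds* her arm from her claim until she releases it or leaves. A member, while present, holds her arm during a stage and the first $D$ rounds of the next meeting.

Put $G=60K^2$. Since $K\ge2$, both $A+D$ and $B+D$ are at most $G$. A frame has at least $5\ell_0>G$ rounds.

**Lemma 1.** *Suppose a player hears a double in round $h$ of a stage, either as a guest or in step 3 of an attempt that makes her a guest. If she is present in round $h+31K$ and the stage is still running, she hears another double in $(h,h+31K]$.*

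**Proof:** She has claimed by round $h+6K+4\le h+8K$, and does not release before $h+D$. The $23K\ge15K+15$ rounds after $h+8K$ contain five consecutive sensing pairs on every arm. These pairs start three rounds apart, so one of the five coincides with rounds 1–2 of a block. A member present in round $h+31K$ plays her arm in both of those rounds. ∎

**Lemma 2.** *The following hold in every execution.*

1. *At most one team is alive at a time, and its members agree on its timetable, roster, leader and arms.*
2. *No arm has two holders, and the members in a meeting have distinct slots.*
3. *Every double is produced by one member on her own arm during a stage. The pattern 101 occurs only at the start of a call.*
4. *Every collision is between claims made in the same round.*

**Proof:** We use induction on the round, assuming all four statements for earlier rounds. By construction, a holder plays her arm in the first round in which she holds it, and never pauses for more than three rounds. Hence

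$$\text{an arm that has been idle for four rounds has no holder in the last of them.}\tag{1}$$

*Guests stop in time.* Suppose a stage ends in round $e$. There is no double during the meeting. So guest claims in the meeting occur by round $e+8K$, and all guests release by $e+D$. No guest therefore interferes with a call or an exchange. The next stage starts with no guests, and there is no guest claim in its first round.

*Founding is safe.* Suppose a founding claim is made while an earlier team is alive. If that team was founded during the attempt, it is still in its first stage and its founder holds arm 1. This contradicts (1).

So the team is alive throughout the attempt. A scan lying within one stage would find a busy arm, so both scans intersect meetings. Stages are longer than $A$, so they intersect the same meeting, which then contains all of step 2. The last $12K$ rounds of step 2 come after the first $B$ rounds of that meeting, and hence contain a full exchange cycle. Some member plays arm 1 in this cycle, a contradiction. Finally, simultaneous founding claims collide and create no team.

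*Claims take free arms.* By (1), a claimed arm had no holder in the previous round. Members acquire new arms only in the first round after a meeting, and we have shown that no claim occurs then. So a claim can collide only with another claim, and holders remain distinct.

*Calls are decoded correctly.* Different members' calls start at least $5K$ rounds apart. If a caller leaves after sending 101, the next busy round on arm 1 comes at least $\min\{5K-2,\,2K^2-1\}>K+2$ rounds later. (If the team dies, any later founding claim follows an attempt that found arm 1 idle for $B+12K$ rounds. Its first scan cannot lie in the preceding stage, so that claim comes after round $e+B$.) Thus every complete call heard is genuine and gives the correct $e$.

*Slots are distinct.* Let a waiting player hear a complete call, and let $h$ be the date of her last double. Then $h+D+B>e$. The stage is longer than $D+B$, so $h$ lies in it, and Lemma 1 gives $h>e-31K$. She therefore claimed by $e+8K$ and held her arm until $h+D>e+8K$. So all participants in the meeting held their arms in round $e+8K$, and their slots are distinct.

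Apart from claims, every play is now seen to be by a holder on her own arm, or on arm 1 in a round reserved for one slot. This proves statements 2 and 4.

*Patterns and agreement.* A claim follows four idle rounds. Guests pause for two rounds, as do members in the hold step. Pauses that begin in a stage last two or three rounds. Except for the first two plays of a call, each play in a call or an exchange is separated from every other play on arm 1 by at least two idle rounds. This proves statement 3.

In particular, nobody can imitate the leader's double in a poll, so all members reach the same decision. In an exchange all members know the same transcript. An accepted sender was present for her whole message, so that message is intact. This proves statement 1. ∎

Let $Q$ be the total number of claims.

**Lemma 3.** *Suppose a guest hears her last double in a stage that ends in round $e$, and the team is alive in round $e+B$. Then she becomes a member in that meeting unless she leaves. Moreover, $Q\le Kx+\hat C$.*

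**Proof:** Suppose she stays. By Lemma 1, the date $h$ of her last double satisfies $e-31K<h\le e$. Her waiting period $(h+D,h+D+B]$ therefore contains $(e+D,e+B]$. The team can be alive in round $e+B$ only if some call was completed, and she hears that call.

Now suppose she becomes an outsider again after round $h+D+B$. If the team were alive in that round, Lemma 1 would show that the stage ended before $h+31K$, and she would have joined. So the team's last member left while she was present. Each departure causes at most $K-1$ such returns. Every claim that does not collide is the player's first such claim or follows a return. Hence $Q-\hat C\le x+(K-1)x$. ∎

Call round $t$ *open* if an attempt started in round $t$, by a player who stays long enough, would lead to a claim. This depends only on the plays in rounds $t,\dots,t+A-1$. Let $Y$ be the number of outsiders' coin tosses in open rounds.

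**Lemma 4.** *We have $C\le\epsilon x$, $\ \mathbb EQ\le(K+1)x$ and $\mathbb EY\le(K+2)x/p$.*

**Proof:** Draw all randomness in advance, separately for each player and round. The coins of round $t$ affect no play before round $t+A$. They are therefore independent of the pair consisting of the set of players tossing in round $t$ and the indicator that $t$ is open.

Condition on this pair, with $t$ open. A tossing player who stays until $t+A$ claims in that round with probability $p$. By Lemma 2, she makes a colliding claim in that round with probability at most $(K-1)p^2$. Summing and using Lemma 3,

$$C\le(K-1)p\,\mathbb EQ\le(K-1)p\,(Kx+C).$$

Since $(K-1)p\le1/K$, this gives $C\le K^2px=\epsilon x$, and then $\mathbb EQ\le(K+1)x$.

The expected number of attempts started in open rounds is $p\,\mathbb EY$. Each ends in a claim or a departure, so $p\,\mathbb EY\le\mathbb EQ+x$. ∎

We turn to the regret. An arm is *faulty* in a block if, at the start of the block, one of the following holds:

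- it belongs to $S$ and its member has left;
- it lies outside $S$ and is held by a guest who has heard a double in this stage and is present through the block.

Since the schedule is fixed, faultiness is determined before the block. A completed probe of an unmarked faulty arm marks it. In the first case the arm carries no double, by Lemma 2. In the second, the guest keeps the arm by Lemma 1 and plays it in one of the three probed rounds.

Write $g(S)=\mathrm{OPT}(|S|)-\sum_{k\in S}\mu_k$. The *cost* of a phase is the sum of four terms:

- (i) $K(M+2G)$ for each meeting that follows one of its stages, where $M$ is the length of the meeting;
- (ii) the number of player-rounds spent on probes and polls;
- (iii) 20 times the number of pairs (block, faulty arm), omitting the last block of each frame;
- (iv) $5\lambda g(S)$ for each stage, where $\lambda$ is the number of blocks begun in it.

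**Lemma 5.** *$R$ is at most the expected total cost of all phases plus $O(K^4x+K^3x/\epsilon)$.*

**Proof:** Call a round *calm* if no meeting round, claim, or last round of a player lies within distance $G$ of it. Each round has regret at most $K$. The rounds that are not calm are therefore covered by (i) and an additional $K(2G+1)(Q+x)$.

Let $t$ be calm. There are two cases.

- *No team is alive.* Then $[t-G,t+G]$ contains no double. All players in round $t$ are outsiders, and all arms are idle in $[t-A,t+A]$.
- *A team is alive.* Then $[t-G,t+G]$ lies in one stage. By Lemma 1, nobody is waiting in round $t$, and the set of holders is constant on $[t-A,t+A]$. If an outsider is present in round $t$, some arm has no holder, since $N_t\le K$. Any scan in this interval then finds both a double and a free arm.

In both cases, an outsider in round $t$ is either tossing in an open round or making an attempt begun in one. Calm rounds thus contain at most $Y+A(Q+x)$ outsider-rounds.

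In the first case the regret is at most the number of outsiders. In the second it is at most $g(S)$ plus the numbers of outsiders, guests, departed roster members, and members probing or polling.

Every guest in a calm round heard a double in this stage at least ten rounds earlier. So guests and departed members together number at most twice the faulty arms, in the current block and also in the preceding one. Charge the last block of a frame to the preceding block. Then (ii)–(iv) cover all the terms except the outsiders.

By Lemma 4, the remainder $Y+\big(A+K(2G+1)\big)(Q+x)$ has expectation $O(K^4x+K^3x/\epsilon)$. ∎

**Lemma 6.** *Given the history before a phase with parameter $\ell$, its expected cost is $O(K\ell)$.*

**Proof:** By the resignation rule, fewer than $2n$ distinct players appear on the rosters of the reign's stages. Also $n\le K\le\ell^{1/4}$ and $F\le2K\ell/n$. Summing over the stages of the phase,

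$$\sum\lambda\le F\ell\le 2K\ell^2/n .\tag{2}$$

*Term (i).* Consider the stages other than the last. Fewer than $n$ end with a mark. Each of the others reaches its length limit. In that case the least sampled arm of $S$ doubles its count, or gets its first samples, or its member leaves without an accepted report. Counts are multiples of $\ell$ and are at most $F\ell$. So the number of stages is at most $1+3n+K(1+\log_2F)=O(K\log\ell)$.

Messages have $O(K+\log\ell)$ bits, and each departure prolongs an exchange by at most one cycle. Hence $M=O(K^2+K\log\ell)$. Term (i) is therefore $O(K^3(K+\log\ell)\log\ell)=O(K\ell)$.

*Term (ii).* Each frame uses at most $4n$ player-rounds for its poll, and at most $3n$ in expectation for probes. The total is at most $7nF\le14K\ell$.

*Term (iii).* The last frame begun in the phase contributes at most $K\ell$ pairs. In every earlier frame the leader is present throughout, and the reign has fewer than $n$ marks at the frame's end. A mark ends the stage with the current frame. So arms that are already marked contribute at most $n\ell$ pairs in these frames.

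Call a block *active* if it is not last in its frame, the leader is present through it, and the reign has fewer than $n$ marks before it. An active block with $v$ unmarked faulty arms produces a mark with conditional probability at least $nv/(K\ell)$. Active blocks produce at most $n$ marks in total. Hence $\mathbb E\sum v\le K\ell$, where the sum is over the active blocks of the phase. Term (iii) has expectation at most $60K\ell$.

*Term (iv).* The length of a stage and the acceptance of its reports do not depend on the samples drawn in it. This is because reports have a fixed length and departures are fixed in advance. So the bits entering the table for arm $k$ can be taken successively from an i.i.d. Bernoulli$(\mu_k)$ sequence.

Let $W_{k,s}$ be the centered sum of the first $s$ terms of this sequence. By Hoeffding's lemma, $\exp(\theta W_{k,s}-\theta^2s/8)$ is a supermartingale. Ville's inequality with $\theta=\pm8z$ gives, for $a,z>0$ and either sign,

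$$\Pr\{\exists s:\ \pm W_{k,s}\ge a+zs\}\le\exp(-8az).\tag{3}$$

Below, $u$ ranges over $1,2,4,\dots$. Put $V_{k,u}=\max_{u\le s<2u}|W_{k,s}|/s$. Taking $a=uy/2$ and $z=y/2$ in (3) gives $\Pr\{V_{k,u}\ge y\}\le2\exp(-2uy^2)$. Integrating,

$$\mathbb E(V_{k,u}-y)_+\le2u^{-1/2}\exp(-2uy^2).\tag{4}$$

At all times $\mu_k-U_k\le Z_k:=\sum_u(V_{k,u}-b(2u))_+$. By (4),

$$\mathbb EZ_k\le\frac2\ell\sum_u\frac{\ell}{\sqrt u}\exp\Big(-\frac{\ell}{\sqrt{2u}}\Big)=O(1/\ell),$$

because the numbers $\ell/\sqrt u$ form a geometric progression.

Let $J$ be the set of the $\min\{2n,K\}$ best arms. Since $S$ maximizes the sum of the indices,

$$g(S)\le\sum_{k\in J}Z_k+\sum_{k\in S}(U_k-\mu_k).$$

By (2), the first sum contributes $O(K\ell)$ in expectation.

It remains to sum $\lambda(U_k-\mu_k)$ over pairs (stage, $k\in S$). Call a pair *lost* if its report is not accepted or its stage is the last of the phase. There are at most $4n$ lost pairs.

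A pair with $s_k=0$ contributes at most $\ell$, and there are at most $K+4n$ such pairs. For every other pair write $s=s_k$. Then $\lambda\le s$ and

$$U_k-\mu_k\le\frac2\ell+\Big(\frac{W_{k,s}}s-\frac1\ell\Big)_++b(s)\mathbf 1\{s\le\ell^2\}.\tag{5}$$

By (2), the term $2/\ell$ contributes at most $8K\ell$ in total. We bound the other two terms separately for the two kinds of pair.

First consider the pairs of arm $k$ that are not lost and have $u\le s<2u$. Their lengths sum to at most $3u$, since the count after the last of them is below $4u$. By (4), the pairs of arm $k$ that are not lost contribute in expectation at most

$$\sum_u6\sqrt u\,\exp(-2u/\ell^2)+\sum_{u\le\ell^2}3\ell^{1/2}u^{1/4}=O(\ell).$$

For the lost pairs, set $a=K\ell/n$ and $H_k=\sup_{s\ge1}\big((W_{k,s}-a)/s\big)_+$. By (3), $\mathbb EH_k\le1/(8a)$. Since $\lambda\le s$, the last two terms of (5), multiplied by $\lambda$, sum to at most $a+\lambda H_k+\ell$. By (2), all lost pairs together contribute in expectation at most

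$$4n(a+\ell)+\frac{2K\ell^2}{n}\cdot\frac{K}{8a}=O(K\ell).$$

Adding these bounds proves the lemma. ∎

Let $n_i$ be the size of the first roster of reign $i$.

**Lemma 7.** *$\mathbb E\sum_in_i\le13x$.*

**Proof:** A member remains a member until she leaves. So at most $x$ reigns begin with a founding, and each of these has $n_i=1$.

Call the other reigns *drawn*. Order the first roster of a drawn reign by departure time, breaking ties in a fixed way, and let $r_i$ be the rank of its leader. All proposals have the same length, so which one is used does not depend on their values. Hence $r_i$ is conditionally uniform on $[n_i]$, and

$$\mathbb E\sum_{\text{drawn}}n_i\le2\,\mathbb E\sum_{\text{drawn}}r_i .$$

Suppose a drawn reign ends without a resignation. Then its leader has left, so at least $r_i$ players of its first roster have left by its end. Such a player can be on the first roster of at most one later reign, namely the one drawn at the closing meeting. These reigns therefore have $\sum r_i\le2x$.

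Suppose instead that the leader resigns. Then $r_i\le n_i$ is at most her tally. Each mark is caused by a departed member, a guest, or a colliding claim.

- A departed member is dropped from the next roster, so she causes at most one mark.
- Every stage of a drawn reign follows a meeting, so its guests heard their doubles in that stage. By Lemma 3 they join at the next meeting or leave. So each player causes at most one mark as a guest over all these reigns.
- A colliding claim causes at most one mark.

Each player is also admitted at most once. These reigns therefore have $\sum r_i\le3x+\hat C$.

By Lemma 4, $\mathbb E\sum_in_i\le x+2(5x+C)\le13x$. ∎

**Proof of Theorem 1:** The collision bound is in Lemma 4, and Markov's inequality gives the bound on the probability of a collision.

Let reign $i$ last $T_i$ rounds, and let $\ell_i$ be the parameter of its last phase. The parameters of its phases sum to at most $2\ell_i$. If $\ell_i>\ell_0$, the preceding phase was completed, so

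$$T_i\ge5\cdot\frac{\ell_i}2\cdot\frac{K\ell_i}{2n_i}\ge\frac{K\ell_i^2}{n_i}.$$

In all cases, $K\ell_i\le K\ell_0n_i+\sqrt{Kn_iT_i}$. Reigns are disjoint by Lemma 2, so $\sum_iT_i\le T$. The Cauchy–Schwarz inequality, Jensen's inequality and Lemma 7 give

$$\mathbb E\sum_iK\ell_i\le 52K^5x+\sqrt{13KxT}.$$

By Lemma 6, the expected total cost of all phases is at most a constant times this quantity. Lemma 5 completes the proof. ∎

### Proof of Theorem 2

**Part (a).** We use the classical lower bound from the proof of [14, Thm. 5.1]. There is an absolute $c_0>0$ such that, for $m\ge K\ge2$, every single-player policy has expected regret at least $c_0\sqrt{Km}$ over $m$ rounds on some Bernoulli instance.

Let $x$ players come one after another, each alone for $m=\lfloor T/x\rfloor$ rounds. A lone player gains neither reward nor information by sensing or doing nothing, so the bound applies to her. All players use the same policy, so the same instance is hard for each. Hence $R\ge c_0x\sqrt{Km}\ge c_0\sqrt{KxT/2}$.

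**Parts (b) and (d).** Let $y=\lfloor x/2\rfloor\ge x/3$ and $m=\lfloor T/y\rfloor$, so that $ym\ge T/2$. The *base schedule* has $y$ periods of $m$ rounds, each occupied by a fresh pair of players. The periods have the same law.

A *contact* is a round in which both players choose the same arm, to play or to sense. Let $v$ be the expected number of contacts in a period. A contact has regret at least $1/2$, so

$$\bar R\ge yv/2.\tag{6}$$

We claim also that

$$\bar R\ge\frac{T}{32(2v+1)}.\tag{7}$$

Let $w=\lfloor2v\rfloor+1$. If $w>m$, then $v\ge m/2$, and (7) follows from (6). Otherwise a period contains $w$ disjoint windows of length $d=\lfloor m/w\rfloor\ge m/(2w)$. One of these windows has no contact with probability at least $1/2$.

Consider the two modified periods in which one player, or the other, leaves just before this window. Couple them with the base period by using the same randomness. If the base window has no contact, each player observes in it exactly what she would observe alone. She therefore acts as she does in the modified period in which she remains.

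In each round of such a window, at least one of the two players does not play arm 1. A lone player who does not play arm 1 has regret at least $1/2$. So the expected regrets of the two modified periods sum to at least $d/4$. Repeating the worse one $y$ times gives $\bar R\ge yd/8$, which proves (7).

If $v\le1$, then (7) gives $\bar R\ge T/96\ge\sqrt{xT}/96$. If $v>1$, multiplying (6) and (7) gives $\bar R^2\ge xT/576$. This proves (b).

Without sensing, both players collide in every contact, so $\bar C\ge2yv$. Then $2v+1\le3(\bar C+x)/x$, and (7) gives $\bar R(\bar C+x)\ge xT/96$. This proves (d).

**Part (c).** Consider a player who finds every sensed arm idle. Let $\tau$ be the round of her stay in which she first plays, and let $\kappa$ be the arm she plays. Until one of them plays, the two players of a base period behave as independent copies of this player.

Let $q$ be the least integer with $\Pr\{\tau\le q\}\ge1/2$, or $q=\infty$ if there is none. With probability at least $1/4$, neither player plays in the first $\min\{q-1,m\}$ rounds. Each such round has regret $3/2$, so

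$$\bar R\ge\tfrac38\,y\min\{q-1,m\}.\tag{8}$$

If $q>m$, this is at least $3T/16$.

If $q\le m$, the Cauchy–Schwarz inequality shows that the two first plays collide with probability at least

$$\sum_{t\le q}\sum_{k\le K}\Pr\{\tau=t,\kappa=k\}^2\ge\frac1{4Kq}.$$

Hence $\epsilon x\ge y/(2Kq)$, which gives $q\ge1/(6K\epsilon)$. For $\epsilon\le1/(12K)$ we get $q-1\ge1/(12K\epsilon)$, and (8) gives $\bar R\ge x/(96K\epsilon)$. For larger $\epsilon$ we have $x/(K\epsilon)\le12\sqrt{xT}$, so the claim follows from (b). ∎
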